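\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zero duality gap with smaller sub-problems:\\ a sharp trade-off between size and number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear multipliers on the shared variables close the duality gap of a block-structured mixed integer program (MIP) and keep it decomposable, but they make each sub-problem harder. Cifuentes, Dey and Xu asked whether easier sub-problems can do the same. We measure a sub-problem by the encoding length of what is added to the block, and we determine what a smaller one costs. Take instances with $n$ shared binary variables on which level $k$ of the M-Lagrangian hierarchy has zero gap. If a sub-problem may use only a fraction $\theta$ of the bits used by level $k$, then $2^{(1-\theta^{1/k})n}$ sub-problems are necessary and sufficient, up to an error in the exponent that vanishes as the coefficient range grows. Plain branching attains this number, and no combination of multipliers, nonlinear cuts and disjunctions on the shared variables improves it. The lower bound persists when a constant fraction of the gap may stay open, and it holds for almost every two-stage problem with sufficiently many independent random scenario costs of degree $k$. For arbitrary $0/1$ encodings with large multipliers we find the number of sub-problems exactly. The main tool is a large-deviation form of the isolation lemma.
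\end{abstract}

\section{Introduction}

Let two blocks of a MIP share $n$ binary variables:
\begin{equation}\label{prob}
\begin{aligned}
\OPT:=\min\ &\sum_{i\in\{1,2\}}\ip{c^{(i)}}{x^{(i)}}+\ip{d^{(i)}}{y^{(i)}}\\
\text{s.t. }&(x^{(i)},y^{(i)})\in\mathcal X^{(i)},\ i\in\{1,2\},\qquad x^{(1)}=x^{(2)}\in\{0,1\}^n.
\end{aligned}
\end{equation}
Write $f_i(x)\in\R\cup\{+\infty\}$ for the least cost of block $i$ when $x^{(i)}=x$. Every function $g:\{0,1\}^n\to\R$ gives a bound
\begin{equation}\label{lag}
\min_x\{f_1(x)+g(x)\}+\min_x\{f_2(x)-g(x)\}\le\OPT,
\end{equation}
whose two terms can be computed independently. Linear $g$ gives the classical Lagrangian dual, which in general has a gap. Cifuentes, Dey and Xu~\cite{CDX} closed the gap by letting $g$ range over all combinations of monomials (the M-Lagrangian dual) or of vertex indicators (the V-Lagrangian dual). Level $k$ of their hierarchy uses polynomials of degree at most $k$.

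The drawback is that each sub-problem carries a large nonlinear term, and~\cite{CDX} leaves open whether zero gap and decomposability are possible with easier sub-problems. One way to shrink a sub-problem is obvious: fix some shared variables, so that most monomials disappear, and enumerate the fixings. One would hope to do much better, for instance by using a few monomials at a time, by changing the encoding, or by collecting simple cuts in a master problem. So we ask: \emph{Is there any way to make the sub-problems smaller that beats enumeration?} We show that in the worst case there is none. Our contributions are:

(1.) A sharp trade-off: To match level $k$ with sub-problems of a fraction $\theta$ of its size, $2^{(1-\theta^{1/k})n}$ sub-problems are necessary and sufficient, up to an arbitrarily small error in the exponent. For $k=2$, halving the size multiplies the number of sub-problems by $2^{0.29n}$, and saving $2\%$ multiplies it by $2^{0.01n}$. The hard instances have polynomial size and bounded coefficients, and for $k=2$ they are stable set problems; see Section~\ref{sec:trade}.

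(2.) One level is worth complete enumeration: Branch-and-price built on level $k-1$ can need $2^{(1-\eta)n}$ sub-problems, for any $\eta>0$, where level $k$ needs two. For $k=2$ the bound covers classical dual decomposition, all linear Benders-type cuts, and their combinations; see Section~\ref{sec:real}.

(3.) An isolation theorem: A fixed function plus a random polynomial of degree $k$ has few near-minimizers, except with probability exponentially small in $n^k$. The exponent is sharp enough to give (1.); see Section~\ref{sec:iso}.

(4.) Typical two-stage problems: The same trade-off holds with high probability when the scenario costs are independent random polynomials; see Section~\ref{sec:star}.

(5.) Arbitrary encodings: For every family of $0/1$ consistency constraints, and large multipliers, the worst-case number of small sub-problems is exactly a covering number of the cube; see Section~\ref{sec:enc}.

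Section~\ref{sec:conclude} discusses the scope of these results. Proofs are in the appendix.

\emph{Literature Survey.} Exact methods with linear sub-problems include dual decomposition with branching~\cite{CS}, the integer L-shaped method~\cite{LL}, scenario decomposition~\cite{Ahmed} and Lagrangian cuts~\cite{ZAS}. Zhang and Jiang~\cite{ZJ} allow general nonlinear multipliers. They note that a natural optimal choice turns each sub-problem into the original problem, and they approximate it iteratively. Angulo and Dey~\cite{AD} generate consistency constraints dynamically and prove exponential lower bounds on the number of constraints for four specific families. Our bounds concern the number of sub-problems, and they hold for all families at once. Lower bounds for Dantzig--Wolfe iterations~\cite{KY} and for branch-and-bound trees~\cite{DDM} concern linear oracles or linear relaxations. A probabilistic analysis of dual decomposition on random packing problems is given in~\cite{DMX}. Nisan and Segal~\cite{NS} bound the total communication needed to find supporting prices. In our instances polynomial total communication suffices, and the difficulty is that it cannot be divided into smaller pieces.

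The closest technique is that of Golovnev et al.~\cite{GGHNY}. They combine lower bounds on Hilbert functions, going back to~\cite{KS,BHL}, with a union bound to show that a random polynomial over $\mathbb F_2$ is non-constant on every large set of a small family. We follow that outline. Our sets, however, are sets of near-minimizers and depend on the random polynomial, so we need a new probability estimate and a quantitative form of the rank bound. The estimate extends the isolation lemma~\cite{MVV}. Its proof borrows the change of variables by a log-Laplace transform from Klartag~\cite{Klartag}, and Maurey's empirical method~\cite{Pisier}.

\emph{Notation.} Let $[n]=\{1,\dots,n\}$ and $\Omega=\{0,1\}^n$. Logarithms are to base $2$, and $H$ is the binary entropy. Put $s_j=2x_j-1$ and $\chi_T(x)=\prod_{j\in T}s_j$. The $\chi_T$ with $|T|\le k$ span the polynomials of degree at most $k$ on $\Omega$. For $d\ge1$ we set $\binom yd=0$ when $y<d$. A maximum over the empty set is $-\infty$, and a sum containing $+\infty$ is $+\infty$.

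\section{Sub-problems of bounded size for two-block problems.}

\subsection{Prices and certificates.}

\begin{definition}
A \emph{price} is a function $g:\Omega\to\R\cup\{+\infty\}$ that is finite somewhere. The \emph{sub-problem} $(i,g)$ is $v_i(g):=\min_x\{f_i(x)+g(x)\}$. A \emph{language} is a finite set $\cG$ of prices, and its \emph{size} is $\log|\cG|$.
\end{definition}

The value $+\infty$ models constraints added by branching. As the main example, attach to a block any extra variables, and any constraints and objective terms on these and on $x$. The prices obtained from attachments of at most $D$ bits form a language of size at most $D+1$.

A sub-problem proves the cut $f_i(x)\ge v_i(g)-g(x)$ wherever $g$ is finite. We give a method credit for everything that its cuts imply.

\begin{definition}
A \emph{certificate} in $\cG$ is a finite set $\cC$ of sub-problems with prices in $\cG$. Its bound is
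\[
\LB(\cC):=\min_{x\in\Omega}\sum_i f_i^{\cC}(x),\qquad
f_i^{\cC}(x):=\max\{v_i(g)-g(x):(i,g)\in\cC,\ g(x)<\infty\}.
\]
\end{definition}

Clearly $f_i^{\cC}\le f_i$, so $\LB(\cC)\le\OPT$.

\begin{remark}[What certificates cover]
Dualizing any redundant separable constraints, as in~\cite{CDX}, produces prices with $g_1+g_2\le0$. The resulting bound $v_1(g_1)+v_2(g_2)$ is at most $\LB(\{(1,g_1),(2,g_2)\})$. Likewise, the bound of a branch-and-price tree is at most that of the sub-problems at its leaves. Any valid inequality $f_i\ge h$, however derived, is implied by the sub-problem $(i,-h)$.

Moreover, no better bound follows from the answers to the sub-problems. Suppose $\LB(\cC)$ is finite and attained at $x_0$. Lowering each $f_i(x_0)$ to $f_i^{\cC}(x_0)$ keeps every returned value and minimizer correct, and it gives an instance with optimal value $\LB(\cC)$.
\end{remark}

Our lower bounds apply to the smallest certificate. Thus the prices may be chosen with full knowledge of the instance and with unlimited computation.

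\subsection{The trade-off at level $k$.}\label{sec:trade}

Fix $k\ge2$, $\theta\in(0,1)$ and $\eta>0$. For an integer $Q\ge1$ put
\[
M:=\binom nk,\qquad q:=2Q+1,\qquad L:=M\log q,\qquad \gamma:=\sqrt{nM}.
\]
Let $\cP$ be the language of level $k$ with multipliers bounded by $Q$. It consists of the prices $\sum_{|T|\le k}\lambda_T\chi_T$ with integers $|\lambda_T|\le Q$, and its size is $(1+o(1))L$. Fixing variables gives the following.

\begin{proposition}\label{prop:upper}
For all large $n$ and all $Q$ there is a language $\cG$ of size at most $\theta L$ with this property. For every instance and every certificate $\cC$ in $\cP$, there is a certificate $\cC'$ in $\cG$ with
\[
\LB(\cC')\ge\LB(\cC)\qquad\text{and}\qquad|\cC'|\le2^{(1-\theta^{1/k}+\eta)n}\,|\cC|.
\]
\end{proposition}

For the converse, let $\phi(x):=(\chi_T(x))_{|T|=k}\in\{\pm1\}^M$ and $p_\lambda:=\ip{\lambda}{\phi}$. Each $\lambda\in\{-Q,\dots,Q\}^M$ defines two instances.
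\begin{itemize}
\item $I(\lambda)$ has $f_1=p_\lambda$ and $f_2=-p_\lambda$, so $\OPT=0$.
\item $J(\lambda)$ has zero objective. Block 1 requires $p_\lambda(x)\ge\gamma$ and block 2 requires $p_\lambda(x)\le-\gamma$, so the instance is infeasible.
\end{itemize}
After linearizing the products, both are MIPs of polynomial size. Level $k$ settles each with two sub-problems from $\cP$. In (\ref{lag}), $g=-p_\lambda$ gives the bound $0$ for $I(\lambda)$. For $J(\lambda)$, $g=p_\lambda$ gives a bound of at least $2\gamma$, and a positive bound proves infeasibility. The next theorem is our main result.

\begin{theorem}\label{thm:main}
There are $Q_0$ and $n_0$, depending only on $k,\theta,\eta$, such that the following holds for $Q\ge Q_0$ and $n\ge n_0$. Let $\cG$ be any language of size at most $\theta L$, and let $\lambda$ be uniform in $\{-Q,\dots,Q\}^M$. With probability at least $1-2^{-M}$:
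\begin{enumerate}
\item[(a)] Every certificate $\cC$ in $\cG$ for $I(\lambda)$ with $\LB(\cC)\ge\OPT-\gamma$ has
\begin{equation}\label{eq:main}
|\cC|\ge2^{(1-\theta^{1/k}-\eta)n}.
\end{equation}
\item[(b)] If $n\ge2Q^2$, every certificate $\cC$ in $\cG$ for $J(\lambda)$ with $\LB(\cC)>0$ satisfies (\ref{eq:main}).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The tolerance in (a) is large. With high probability $|p_\lambda|\le2Q\gamma$ on all of $\Omega$, by (\ref{eq:hoeff}) below, so the classical duality gap of $I(\lambda)$ is at most $4Q\gamma$. For constant $Q$, a method therefore needs exponentially many sub-problems even if it may leave a constant fraction of that gap open. In (b) it cannot improve the trivial bound at all with fewer.

\begin{remark}[Stable sets]\label{rem:stab}
For $k=2$, $I(\lambda)$ is a maximum weight stable set problem. In each block give shared vertex $i$ the weight $2\sum_j|\lambda_{ij}|$. For each pair $ij$, join $i$ to $j$ by a path with one inner vertex in one block, and by a path with two inner vertices in the other. Give the inner vertices weight $4|\lambda_{ij}|$. For fixed $x$, the pair contributes $|\lambda_{ij}|(3+s_is_j)$ to the first of these blocks and $|\lambda_{ij}|(5-s_is_j)$ to the second. Assign the longer path to block 1 exactly when $\lambda_{ij}>0$. The negated weights then give $f_1=p_\lambda$ and $f_2=-p_\lambda$, up to constants. The two paths form a $5$-cycle, and $M$ odd-cycle inequalities solve the undecomposed problem. So the cost in Theorem~\ref{thm:main} is due to decomposition alone.
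\end{remark}

\subsection{Real multipliers and branch-and-price.}\label{sec:real}

Rounding is not the source of the lower bound. Call a family of prices \emph{$(D,r)$-linear} if it is a union of at most $2^D$ sets of the form
\[
\{g:\ g|_R\in V,\ g=+\infty\text{ outside }R\},
\]
where $\emptyset\ne R\subseteq\Omega$ and $V$ is a real vector space of functions on $R$ of dimension at most $r$. Here $D$ bits select a branching region and $r$ consistency constraints, and the multipliers are arbitrary real numbers.

\begin{proposition}\label{prop:real}
Theorem~\ref{thm:main}, and Theorem~\ref{thm:star} below, also hold when $\cG$ is a $(D,r)$-linear family with $D+(r+1)(n+\log(8QM))\le\theta L$.
\end{proposition}

\begin{corollary}\label{cor:level}
Let $\cG$ consist of all real polynomials of degree at most $k-1$, restricted to arbitrary faces of the cube. For every $\eta>0$, and all large enough $Q$ and $n$, Theorem~\ref{thm:main} holds for $\cG$ with $2^{(1-\eta)n}$ in place of the right side of (\ref{eq:main}).
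\end{corollary}

Take $k=2$. The corollary covers dual decomposition with variable branching, and every linear Benders-type cut. It also covers augmented Lagrangian sub-problems that penalize the $\ell_1$ or squared $\ell_2$ distance to a given point, since these penalties are affine on $\Omega$. Finally, a linear sub-problem in which $t$ vertices are forbidden or repriced splits into at most $nt+1$ linear sub-problems on faces. Hence scenario decomposition and the V-Lagrangian dual need exponentially many vertices on instances where the quadratic level has zero gap.

\subsection{Random polynomials have few near-minimizers.}\label{sec:iso}

A cut is nearly tight exactly at the near-optimal solutions of its sub-problem. So we must show that no price of a small language has many of these. Call $x$ a \emph{$t$-minimizer} of $F$ if $F(x)\le\min F+t$.

\begin{theorem}\label{thm:iso}
For $k\ge2$ and $\varepsilon\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, $Q\ge1$ and $\mu\in[\varepsilon,1]$. Let $g$ be any price, and let $\lambda$ be uniform in $\{-Q,\dots,Q\}^M$. Then
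\[
\Pr\bigl[\,p_\lambda+g\text{ has at least }2^{\mu n}\ \ 2\gamma\text{-minimizers}\,\bigr]\le C^M q^{-(\mu-\varepsilon)^kM}.
\]
\end{theorem}

The exponent $\mu^k$ is best possible. Let $g$ be zero on a face of dimension $\lceil\mu n\rceil$ and infinite elsewhere. Then $p_\lambda$ is constant on that face with probability $q^{-\binom{\lceil\mu n\rceil}{k}}$.

The proof has two steps. Appendix~\ref{app:det} shows that if a distribution on $\Omega$ has no atom much larger than $2^{-\mu n}$, then $\phi$ varies substantially in about $\mu^kM$ directions. Appendix~\ref{app:iso} applies this to the Gibbs distribution of $p_\lambda+g$. The mean of $\phi$ then moves quickly with $\lambda$ in those directions. Since the mean is confined to a set of small volume, this can happen only for few $\lambda$.

\section{Many blocks and general encodings.}

\subsection{Two-stage problems with independent scenarios.}\label{sec:star}

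The blocks of $I(\lambda)$ cancel each other. With more blocks, no such correlation is needed. Consider $Z$ scenarios that share the first-stage vector $x$:
\begin{equation}\label{star}
\OPT=\min_{x\in\Omega}\sum_{z=1}^Zf_z(x),\qquad f_z=p_{\lambda^{(z)}},
\end{equation}
where the $\lambda^{(z)}$ are independent and uniform in $\{-Q,\dots,Q\}^M$. Certificates are defined as before, with the sum taken over all scenarios. Level $k$ has zero gap on (\ref{star}), because its multipliers can move all costs to one block. Also, the $Z$ sub-problems $(z,-f_z)$ form a certificate in $\cP$ with bound $\OPT$. By Proposition~\ref{prop:upper}, $Z\cdot2^{(1-\theta^{1/k}+\eta)n}$ sub-problems from a language of size $\theta L$ suffice.

\begin{theorem}\label{thm:star}
There are $Q_0$ and $n_0$, depending only on $k,\theta,\eta$, such that the following holds for $Q\ge Q_0$, $n\ge n_0$ and $Z\ge64Q^2$. Let $\cG$ be any language of size at most $\theta L$. With probability at least $1-2^{-n}$, every certificate $\cC$ in $\cG$ for (\ref{star}) with $\LB(\cC)\ge\OPT-Z\gamma/2$ has
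\[
|\cC|\ge Z\cdot2^{(1-\theta^{1/k}-\eta)n}.
\]
\end{theorem}

In particular, take a random two-stage problem with quadratic costs and suitable constants $Q$ and $Z$. Linear cuts then need $2^{(1-\eta)n}$ sub-problems per scenario, even if the master problem is solved exactly at no cost.

\subsection{Arbitrary encodings.}\label{sec:enc}

Now let $\psi:\Omega\to\{0,1\}^K$ be any encoding, and dualize $\psi(x^{(1)})=\psi(x^{(2)})$. This includes every level of the hierarchy, the V-Lagrangian dual, and the four families of~\cite{AD}.

\begin{definition}
For an integer $r\ge0$, let $N_r(\psi)$ be the least number of sets $R$ that cover $\Omega$ and have $\psi(R)$ of affine dimension at most $r$.
\end{definition}

Thus $N_r(\psi)$ is the size of the smallest disjunction that leaves only $r$ independent multipliers in each part.

\begin{theorem}\label{thm:enc}
Consider the prices $\ip\lambda\psi$ with $\lambda\in\{-Q,\dots,Q\}^K$.
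\begin{enumerate}
\item[(a)] There is a language of size at most $n+r\log(qK)$ in which the cut of any sub-problem with such a price is implied by $N_r(\psi)$ sub-problems of the same block.
\item[(b)] For every language $\cG$ of size less than $(r+1)\log(q/K)$, there is a $\lambda$ with this property. For the instance $f_1=-f_2=\ip\lambda\psi$, every certificate in $\cG$ with bound $\OPT$ has at least $N_r(\psi)$ sub-problems of block 1.
\end{enumerate}
\end{theorem}

If $\log q>n+(2r+1)\log K$, the language of (a) satisfies the hypothesis of (b). The worst-case number of sub-problems of a block is then exactly $N_r(\psi)$, and a disjunction is optimal. The proof is in Appendix~\ref{app:enc}. Here are three cases.
\begin{itemize}
\item For the complete M- and V-encodings, the points $\psi(x)$ are affinely independent. So $N_r=\lceil2^n/(r+1)\rceil$: the number of sub-problems times $r+1$ is at least the size of a full dynamic programming table.
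\item For the indicators of $t<2^n$ vertices, $N_r=\lceil(t+1)/(r+1)\rceil$. These sub-problems can be split at proportional cost.
\item For the monomials of degree $1,\dots,k$, with $k$ not necessarily fixed, and $r+1=\sum_{j\le k}\binom mj$, we have $N_r=2^{n-m}$. Faces of dimension $m$ give the upper bound. For the lower bound, on any set of more than $2^m$ points of $\Omega$, the real polynomials of degree at most $k$ span a space of dimension greater than $\sum_{j\le k}\binom mj$ \cite[Theorems 1.2 and 1.3]{GGHNY}.
\end{itemize}

\section{Concluding remarks}\label{sec:conclude}

Measured by encoding length, the sub-problems of the M-Lagrangian hierarchy cannot be made easier. Any constant-factor saving costs exponentially many sub-problems, and branching pays this cost at the optimal rate. The same result shows that these sub-problems have real strength, since no sub-exponential number of smaller ones replaces them.

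The results have limits. Size is not running time, and we prove nothing about large prices that happen to be easy to optimize. Prices depend only on the shared variables, as in~\cite{CDX}; Remark~\ref{rem:stab} shows that cuts mixing private variables of different blocks can be far stronger. The sharp exponent requires $Q$ to be a sufficiently large constant. It remains open to find the exponent for coefficients in $\{-1,0,1\}$, and for two independent random blocks.

\appendix
\bigskip\noindent{\Large\textbf{Appendix}}

\section{A determinant bound for moment matrices}\label{app:det}

For a nonnegative measure $\nu$ on $\{0,1\}^j$, let $\Sigma_d(\nu)$ be the matrix indexed by the $d$-subsets of $[j]$ with entries $\sum_x\nu(x)\chi_T(x)\chi_U(x)$. It is positive semidefinite, and it increases with $\nu$ in the semidefinite order. An empty matrix has determinant $1$.

\begin{lemma}\label{lem:det}
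Let $\delta\in(0,1/4]$ and $a:=\lceil H(\delta)n+\log(4n/\delta)\rceil$. Let $j\le n$, and let $\nu$ be a probability distribution on $\{0,1\}^j$ whose atoms are at most $2^{-h}$, where $h\ge0$ is an integer. Then for all $d\ge0$ and $t>0$,
\[
\det(I+t\Sigma_d(\nu))\ge(1+\delta^dt)^{\binom{h-da}{d}}.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ both sides equal $1+t$. Let $d\ge1$. We may assume $h>a$, since otherwise the exponent is zero. Let $x$ have law $\nu$, write $x_{<i}=(x_1,\dots,x_{i-1})$, and define a measure on $\{0,1\}^{i-1}$ by
\[
\nu_i(u):=\Pr[x_{<i}=u]\cdot\Var(s_i\mid x_{<i}=u).
\]

\emph{Step 1: splitting the determinant.} Group the $d$-sets by their largest element $i$. Then $\det(I+t\Sigma_d(\nu))$ is the product over $i$ of $\det S_i$, where $S_i$ is the Schur complement of group $i$ with respect to the earlier groups. Identify a coefficient vector $\alpha$ on the earlier groups with a polynomial $\alpha(x_{<i})$. Identify a vector $b$ on group $i$ with a polynomial $s_i\,b(x_{<i})$, where $b$ is homogeneous of degree $d-1$ in $s_1,\dots,s_{i-1}$. Then
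\begin{align*}
b^\top S_ib&=\min_\alpha\Bigl\{\|\alpha\|^2+\|b\|^2+t\,\E\bigl[(\alpha(x_{<i})+s_i\,b(x_{<i}))^2\bigr]\Bigr\}\\
&\ge\|b\|^2+t\,\E\bigl[\Var(s_i\mid x_{<i})\,b(x_{<i})^2\bigr].
\end{align*}
So $S_i\succeq I+t\Sigma_{d-1}(\nu_i)$, and
\begin{equation}\label{eq:schur}
\det(I+t\Sigma_d(\nu))\ge\prod_{i=1}^j\det(I+t\Sigma_{d-1}(\nu_i)).
\end{equation}
Every factor is at least $1$.

\emph{Step 2: many measures $\nu_i$ are spread out.} Fix $\ell\in\{0,\dots,h-a-1\}$. Call a string \emph{light} if it is a prefix of $x$ with probability at most $\delta2^{-\ell}$. Extensions of light strings are light, and the empty string is not light. Let $\nu_{i,\ell}$ be the restriction of $\nu_i$ to light strings. Let $A_\ell$ be the set of $i$ for which $\nu_{i,\ell}$ has mass at least $\delta$. We claim that
\begin{equation}\label{eq:active}
|A_\ell|\ge h-a-\ell.
\end{equation}

For each prefix, fix a most likely next bit. Call $i$ a \emph{surprise} for $x$ if $i\notin A_\ell$, the prefix $x_{<i}$ is light, and $x_i$ is not that bit. The less likely value of a $\pm1$ variable has probability at most half its variance. So the expected number of surprises is at most $\delta n/2$. With probability at least $1/2$ there are at most $\delta n$ of them.

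Such an $x$ is determined by three items. The first is its shortest light prefix, or $x$ itself if it has none. This item extends a non-light string by one bit. There are at most $2^\ell/\delta$ non-light strings of each length, so it takes at most $2n2^\ell/\delta$ values. The second item is the list of bits of $x$ in $A_\ell$. The third is the set of surprises, which takes at most $2^{H(\delta)n}$ values. Each $x$ has probability at most $2^{-h}$, so
\[
\tfrac12\le2^{-h}\cdot\frac{2n2^\ell}{\delta}\cdot2^{|A_\ell|}\cdot2^{H(\delta)n}.
\]
This gives (\ref{eq:active}).

\emph{Step 3: induction.} By (\ref{eq:active}) we can choose distinct indices $i_\ell\in A_\ell$ greedily, for $\ell=h-a-1,\dots,0$ in this order. The measure $\nu_{i_\ell,\ell}$ has mass at least $\delta$ and atoms at most $\delta2^{-\ell}$. Hence $\nu_{i_\ell}\ge\delta\nu'$ for a probability distribution $\nu'$ with atoms at most $2^{-\ell}$. The induction hypothesis, applied to $\nu'$ and $\delta t$, gives
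\[
\det(I+t\Sigma_{d-1}(\nu_{i_\ell}))\ge(1+\delta^dt)^{\binom{\ell-(d-1)a}{d-1}}.
\]
Substitute this in (\ref{eq:schur}) and use $\sum_{\ell=0}^{h-a-1}\binom{\ell-(d-1)a}{d-1}=\binom{h-da}{d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

Choose $\delta\in(0,1/4]$ with $6\delta+kH(\delta)\le\varepsilon/3$, and take $a$ as in Lemma~\ref{lem:det}. Put
\[
W:=q/2,\quad \tau:=\sqrt{n/M},\quad \beta:=\delta\tau,\quad h:=\lfloor(\mu-6\delta)n\rfloor,\quad r:=\binom{h-ka}{k}.
\]
Note that $\beta\gamma=\delta n$. For $n$ large in terms of $k$ and $\varepsilon$ we have $M\ge n$ and $h-ka\ge(\mu-\varepsilon/2)n+k$. Writing $\rho:=(\mu-\varepsilon)^k$, it follows for large $n$ that
\begin{equation}\label{eq:r}
r\ge(\mu-\varepsilon/2)^kM\ge\rho M+(\varepsilon/2)^kM\ge\rho M+1.
\end{equation}

\emph{Step 1: passing to real coefficients.} Let $\mathcal B$ be the set of $\xi\in[-W,W]^M$ for which $p_\xi+g$ has at least $2^{\mu n}$ $4\gamma$-minimizers. This set is closed. Let $u$ be uniform in $[-\frac12,\frac12]^M$ and independent of $\lambda$, so that $\lambda+u$ is uniform in $[-W,W]^M$. By Hoeffding's inequality,
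\[
\Pr\Bigl[\max_x|p_u(x)|>\gamma\Bigr]\le2^{n+1}e^{-2n}\le\tfrac12.
\]
When $|p_u|\le\gamma$, every $2\gamma$-minimizer of $p_\lambda+g$ is a $4\gamma$-minimizer of $p_{\lambda+u}+g$. So the probability in the theorem is at most $2\vol(\mathcal B)/(2W)^M$.

\emph{Step 2: a change of variables.} For $\xi\in\R^M$, let $\nu_\xi(x)$ be the probability distribution proportional to $\exp(-\beta(p_\xi(x)+g(x)))$. Let $m_\xi$ and $\Cov_\xi$ be the mean and covariance of $\phi(x)$ under $\nu_\xi$. Define
\[
\Psi(\xi):=\frac\tau W\,\xi-m_\xi.
\]
This is the gradient of the smooth, strictly convex function
\[
\frac{\tau}{2W}\|\xi\|^2+\frac1\beta\ln\sum_x e^{-\beta(p_\xi(x)+g(x))}.
\]
Hence $\Psi$ is injective. Its Jacobian matrix is $\frac\tau W(I+t\,\Cov_\xi)$, where $t:=\delta W$.

\emph{Step 3: the Jacobian is large on $\mathcal B$.} For $\xi\in\mathcal B$, every atom of $\nu_\xi$ is at most $e^{4\beta\gamma}2^{-\mu n}\le2^{-h}$. Lemma~\ref{lem:det} gives $\det(I+t\Sigma_k(\nu_\xi))\ge(1+\delta^kt)^r$. We have $\Sigma_k(\nu_\xi)=\Cov_\xi+m_\xi m_\xi^\top$ and $\|m_\xi\|^2\le M$. By the formula for a rank-one update of a determinant,
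\[
\det(I+t\Sigma_k(\nu_\xi))\le(1+tM)\det(I+t\,\Cov_\xi).
\]
Since $1+tM\le M\delta^{-k}(1+\delta^kt)$, we obtain
\begin{equation}\label{eq:jac}
\det\nabla\Psi(\xi)\ge\Bigl(\frac\tau W\Bigr)^M\frac{\delta^k}{M}\,(1+\delta^{k+1}W)^{r-1}\qquad(\xi\in\mathcal B).
\end{equation}

\emph{Step 4: the image is small.} Let $j:=\lceil M/n\rceil$. The average of $j$ independent samples of $\phi(x)$ under $\nu_\xi$ has expected squared distance at most $M/j\le n$ from $m_\xi$. So $m_\xi$ lies within $\sqrt n$ of an average of $j$ points of $\phi(\Omega)$. There are at most $2^{nj}\le4^M$ such averages. Also $\|\tau\xi/W\|\le\tau\sqrt M=\sqrt n$ on $[-W,W]^M$. Therefore $\Psi(\mathcal B)$ is covered by $4^M$ balls of radius $2\sqrt n$. Each has volume at most $(2\pi e/M)^{M/2}(2\sqrt n)^M\le(9\tau)^M$, so
\begin{equation}\label{eq:vol}
\vol(\Psi(\mathcal B))\le(36\tau)^M.
\end{equation}

\emph{Step 5: conclusion.} As $\Psi$ is injective, $\vol(\Psi(\mathcal B))=\int_{\mathcal B}\det\nabla\Psi$. Combining (\ref{eq:r}), (\ref{eq:jac}) and (\ref{eq:vol}), and using $\rho\le1$,
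\[
\frac{2\vol(\mathcal B)}{(2W)^M}\le\frac{2M}{\delta^k}\,18^M\,(1+\delta^{k+1}q/2)^{-\rho M}\le\frac{2M}{\delta^k}\Bigl(\frac{36}{\delta^{k+1}}\Bigr)^Mq^{-\rho M}.
\]
For large $n$ this is at most $C^Mq^{-\rho M}$ with $C=72/\delta^{k+1}$.\qed

\section{Proofs of the trade-off}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $m:=\max\{0,\lceil(\theta^{1/k}-\eta)n\rceil\}$. Let $\cG$ consist of the members of $\cP$ restricted to the $2^{n-m}$ faces obtained by fixing the last $n-m$ variables, with value $+\infty$ off the face. On a face, such a price has $\binom mk\le(m/n)^kM$ coefficients of degree $k$, each in $\{-Q,\dots,Q\}$. It also has $O(n^{k-1})$ coefficients of lower degree, each an integer of absolute value $O(Qn^k)$. So $\cG$ has size at most
\[
n+(m/n)^kL+O\bigl(n^{k-1}\log(qn)\bigr)=\Bigl((m/n)^k+O\Bigl(\frac{\log n}{n}\Bigr)\Bigr)L.
\]
This is at most $\theta L$ for large $n$. Replace each sub-problem of $\cC$ by its $2^{n-m}$ restrictions. A restriction has no smaller optimal value, so its cut implies the original cut on its face.\qed

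\subsection{Hard multipliers}

The lower bounds get stronger as $\eta$ decreases, so assume $\theta^{1/k}+\eta\le1$. Put $\mu:=\theta^{1/k}+\eta/2$. For a nonempty $S\subseteq\Omega$, let $\iota_S$ be the price equal to $0$ on $S$ and $+\infty$ elsewhere. A \emph{sublevel set} of $g$ is a nonempty set $\{x:g(x)<v\}$ with $v\in\R\cup\{+\infty\}$.

Call $\lambda$ \emph{hard} for $\cG$ if both $p_\lambda+g$ and $-p_\lambda+g$ have fewer than $2^{\mu n}$ $2\gamma$-minimizers whenever $g\in\cG$, and whenever $g=\iota_S$ for a sublevel set $S$ of a member of $\cG$.

\begin{lemma}\label{lem:hard}
Let $\cG$ be a language of size at most $\theta L$, or a family as in Proposition~\ref{prop:real}. If $Q$ and $n$ are large in terms of $k,\theta,\eta$, then a uniform $\lambda$ is hard with probability at least $1-2^{-M}$.
\end{lemma}

\begin{proof}
We first find a set $\cG^*$ of at most $2^{n+1}q^{\theta M}$ prices, independent of $\lambda$, for which it suffices to check the condition. For a language this is immediate, since a price has at most $2^n$ sublevel sets.

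For a $(D,r)$-linear family, consider one pair $(R,V)$ and put $B:=QM$. Then $|p_\lambda|\le B$ and $\gamma\le B$. The functions $w=g-v$ on $R$, with $g|_R\in V$ and $v\in\R$, form a space of dimension at most $r+1$. Record which of the inequalities $w(x)\ge j$ hold, for $x\in R$ and integers $-B\le j\le3B+1$. A system of $N$ halfspaces in $\R^{r+1}$ has at most $(N+1)^{r+1}$ membership patterns. So there are at most $(2^n\cdot8B)^{r+1}$ records.

A record determines the set $\{w<0\}$, and every sublevel set has this form. If $w\ge-B$, the record also determines the function $g'$ that equals $\lfloor w\rfloor$ on $\{x\in R:w(x)<3B+1\}$ and $+\infty$ elsewhere. Let $\cG^*$ consist of all prices $\iota_{\{w<0\}}$ and $g'$ obtained in this way. Then $|\cG^*|\le2q^{\theta M}$.

To see that $\cG^*$ suffices, let $p=\pm p_\lambda$ and $g\in\cG$. Take $v=\min(p+g)$ and $w=g-v$. Then $p+w\ge0$ on $R$, so $w\ge-B$. Since $p$ is integer-valued, $p+g'\ge0$. A $2\gamma$-minimizer $x$ of $p+g$ has $w(x)\le2\gamma+B\le3B$, and hence $p(x)+g'(x)\le2\gamma$. So $x$ is a $2\gamma$-minimizer of $p+g'$.

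In both cases, apply Theorem~\ref{thm:iso} with $\varepsilon=\eta/4$ to each price of $\cG^*$ and to both $\lambda$ and $-\lambda$. We have $(\mu-\varepsilon)^k=(\theta^{1/k}+\varepsilon)^k\ge\theta+\varepsilon^k$. So $\lambda$ fails to be hard with probability at most
\[
2^{n+2}q^{\theta M}\,C^Mq^{-(\theta+\varepsilon^k)M}\le\bigl(2Cq^{-\varepsilon^k}\bigr)^M.
\]
This is at most $2^{-M}$ once $q^{\varepsilon^k}\ge4C$.
\end{proof}

The next two proofs use $\cG$ only through Lemma~\ref{lem:hard}, so they also prove Proposition~\ref{prop:real}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\lambda$ be hard, and write $p=p_\lambda$.

(a) Suppose $\LB(\cC)\ge-\gamma$. Since $f_2^{\cC}\le-p$, every $x$ satisfies $f_1^{\cC}(x)\ge p(x)-\gamma$. So for some $(1,g)\in\cC$ we have $p(x)+g(x)\le v_1(g)+\gamma$. That is, $x$ is a $\gamma$-minimizer of $p+g$. Each $g$ has fewer than $2^{\mu n}$ of these, so $|\cC|\ge2^{(1-\mu)n}$.

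(b) For uniform $x$ we have $\E\,p(x)^2=\|\lambda\|^2\le Q^2M\le\gamma^2/2$. So at least $2^{n-1}$ points have $|p(x)|\le\gamma$. Let $x$ be one of them, and suppose $\LB(\cC)>0$. Then $f_i^{\cC}(x)>0$ for some $i$, so $x\in S:=\{g<v_i(g)\}$ for some $(i,g)\in\cC$.

The objective is zero, so $v_i(g)$ is the minimum of $g$ over the feasible points of block $i$. Hence $S$ contains none of these points. If $i=1$, then $p<\gamma$ on $S$, and $x$ is a $2\gamma$-minimizer of $-p+\iota_S$. If $i=2$, then $p>-\gamma$ on $S$, and $x$ is a $2\gamma$-minimizer of $p+\iota_S$. Thus each sub-problem accounts for fewer than $2^{\mu n}$ of the points. So $|\cC|\ge2^{(1-\mu)n-1}$, which gives (\ref{eq:main}) for $n\ge2/\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:star}}

Let $P:=\sum_zf_z$. Each $P(x)$ is a sum of $ZM$ independent symmetric terms in $[-Q,Q]$. By Hoeffding's inequality, for any $Z\ge1$ and $n\ge3$,
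\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\max_x|P(x)|>2Q\sqrt Z\,\gamma\Bigr]\le2^{n+1}e^{-2n}\le2^{-n-1}.
\end{equation}
Call scenario $z$ hard if $\lambda^{(z)}$ is hard. By Lemma~\ref{lem:hard} and Markov's inequality, more than $Z/4$ scenarios fail to be hard with probability at most $4\cdot2^{-M}\le2^{-n-1}$. Assume that neither of these two events occurs.

Since $Z\ge64Q^2$, every $x$ satisfies $P(x)-\OPT\le4Q\sqrt Z\gamma\le Z\gamma/2$. If $\LB(\cC)\ge\OPT-Z\gamma/2$, then
\[
\sum_z\bigl(f_z(x)-f_z^{\cC}(x)\bigr)\le P(x)-\LB(\cC)\le Z\gamma\qquad(x\in\Omega).
\]
The terms are nonnegative, so at least $Z/2$ of them are at most $2\gamma$. At least $Z/4$ of those belong to hard scenarios.

We thus have at least $2^nZ/4$ pairs $(x,z)$ in which $z$ is hard and $x$ is a $2\gamma$-minimizer of $f_z+g$ for some $(z,g)\in\cC$. Each sub-problem accounts for fewer than $2^{\mu n}$ pairs. So $|\cC|\ge(Z/4)\,2^{(1-\mu)n}$, which gives the claim for $n\ge4/\eta$.\qed

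\subsection{Proof of Corollary~\ref{cor:level}}

We may assume $\eta<1$. The family is $(D,r)$-linear with $D=n\log3$ and $r=O(n^{k-1})$. Hence
\[
D+(r+1)(n+\log(8QM))=O\Bigl(\frac1{\log q}+\frac{\log n}{n}\Bigr)L,
\]
with a constant depending only on $k$. For large $Q$ and $n$ this is at most $(\eta/2)^kL$. Apply Proposition~\ref{prop:real} with $\theta=(\eta/2)^k$ and with $\eta/2$ in place of $\eta$.\qed

\section{Proof of Theorem~\ref{thm:enc}}\label{app:enc}

The following lemma is the counterpart of Theorem~\ref{thm:iso} for exact minimizers. Its case $d=1$ is the isolation lemma of~\cite{MVV}.

\begin{lemma}\label{lem:exact}
Let $g$ be a price, let $\lambda$ be uniform in $\{-Q,\dots,Q\}^K$, and let $S_\lambda$ be the set of minimizers of $\ip\lambda\psi+g$. For $d\ge1$, the set $\psi(S_\lambda)$ has affine dimension at least $d$ with probability at most $(K/q)^d$.
\end{lemma}

\begin{proof}
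If the dimension is at least $d$, then $\psi(S_\lambda)$ has a full-dimensional projection onto some set $J$ of $d$ coordinates. Fix $J$ and the entries of $\lambda$ outside $J$. Let $\Delta(\lambda_J)\subseteq[0,1]^J$ be the convex hull of the projection.

Suppose $x$ is a minimizer for $\lambda_J$, and $x'$ is a minimizer for $\lambda'_J\ne\lambda_J$. Adding the two optimality inequalities gives
\[
\ip{\lambda_J-\lambda'_J}{\psi_J(x)}\le\ip{\lambda_J-\lambda'_J}{\psi_J(x')}.
\]
So a hyperplane separates $\Delta(\lambda_J)$ from $\Delta(\lambda'_J)$, and their interiors are disjoint. A full-dimensional polytope with integer vertices has volume at least $1/d!$. Hence at most $d!$ of the $q^d$ values of $\lambda_J$ give a full-dimensional projection. Summing over $J$ bounds the probability by $\binom Kd\,d!\,q^{-d}\le(K/q)^d$.
\end{proof}

\textbf{(Proof of Theorem~\ref{thm:enc}.)} (a) Take a cover by $N_r(\psi)\le2^n$ sets $R$, and a point $x_R$ in each. Use the prices that equal $\ip{\lambda}{\psi(x)-\psi(x_R)}$ on $R$ and $+\infty$ elsewhere. Since $\psi(R)$ has affine dimension at most $r$, such a price is determined by its values at $r$ or fewer fixed points of $R$. These values are integers in $[-QK,QK]$. So the language has at most $2^n(qK)^r$ members. Adding a constant to a price does not change its cut, and restricting it to $R$ can only strengthen the cut on $R$. The $N_r(\psi)$ restricted sub-problems therefore imply the original cut.

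(b) We have $|\cG|\,(K/q)^{r+1}<1$. By Lemma~\ref{lem:exact} there is a $\lambda$ such that, for every $g\in\cG$, the minimizers of $\ip\lambda\psi+g$ have an image of affine dimension at most $r$. Let $\cC$ have bound $\OPT=0$. Since $f_2^{\cC}\le-f_1$, we must have $f_1^{\cC}=f_1$. So every $x$ is a minimizer of some sub-problem $(1,g)\in\cC$. These sets of minimizers cover $\Omega$, and hence there are at least $N_r(\psi)$ of them.\qed

\end{document}
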